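# The Logarithm in the Strong Stability of the $L_1$ Error Cannot Be Removed

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $J_n$ be the $L_1$ error of the kernel density estimate. For nonnegative kernels, an exponential inequality and the Borel–Cantelli lemma give

$$\limsup_{n\to\infty}\sqrt{n/\log n}\,|J_n-EJ_n|\le\sqrt2\quad\text{almost surely.}$$

Devroye (1988) suspected that this route is wasteful. We show that nothing is lost on it. With $h_n=n^{-1/5}$, equality holds for a Baire-generic pair formed by an even continuous kernel on $[-1,1]$ and a density on the line. The rate is also attained by the uniform, triangular and Epanechnikov kernels, at some continuously differentiable densities.

For the histogram, the logarithm is present at every density. On the line, with bin width $cn^{-a}$, $0<a<1$, the variation term $V_n=\int|f_n-Ef_n|$ satisfies

$$\limsup_{n\to\infty}\sqrt{n/\log n}\,(V_n-EV_n)=\sqrt{a(4/\pi-1)}\quad\text{almost surely.}$$

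We find the exact constant in $R^d$ and for irregular bin widths. We also find it for the full $L_1$ error, provided that the density is differentiable almost everywhere, $nh_n^d\to\infty$, and $nh_n^{d+2}$ has a finite limit.

## 1. Introduction

Let $X_1,X_2,\dots$ be iid with density $f$ on $R^d$. Given an integrable kernel $K$ with $\int K=1$ and nonrandom smoothing factors $h_n$, write $K_h(x)=h^{-d}K(x/h)$ and

$$f_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i),\qquad J_n=\int|f_n-f|,\qquad \Delta_n=\sqrt{\frac n{\log n}}\,(J_n-EJ_n).$$

Theorem 3 of Devroye (1988) says that $\limsup|\Delta_n|\le\sqrt{32}\int|K|$ almost surely, for all $f$ and $(h_n)$. It is the source of his results on strong relative stability, that is, on the almost sure convergence of $J_n/EJ_n$ to one. He calls the theorem "probably suboptimal" on account of its use of the Borel–Cantelli lemma. The inequality of McDiarmid (1989) later improved the tail bound (see Devroye, 1991), and the same lemma then gives

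$$\limsup_{n\to\infty}|\Delta_n|\le\sqrt2\int|K|\quad\text{almost surely.}\tag{1}$$

To our knowledge this is the best bound available without conditions on $f$, $K$ and $(h_n)$.

The suspicion is a natural one. The samples behind $J_n$ and $J_{n+1}$ differ in one point, so $\log n$ ought to give way to $\log\log n$. Laws of the iterated logarithm do hold, under suitable conditions, for $f_n(x)$ (Hall, 1981), for the centered integrated squared error (Giné and Mason, 2004), and for $\int|f_n-Ef_n|$ (Gao, 2008). Distributional results point the same way, since they show normal fluctuations of order $n^{-1/2}$. See Beirlant, Györfi and Lugosi (1994) and Berlinet, Devroye and Györfi (1995) for histograms, and Giné, Mason and Zaitsev (2003) and Zaitsev (2003) for the variation term of the kernel estimate. On the other hand, Latała (2013) showed that the natural maximal inequality for centered norms of sums fails in general Banach spaces.

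We prove that neither the rate nor the constant in (1) can be improved. The reason is that the sample is not the only thing that changes with $n$. Between $N$ and $2N$, the slow drift of $h_n$ can produce polynomially many nearly uncorrelated statistics from the same data.

For the kernel estimate this happens through the sign of the bias, and the densities have to be constructed (Sections 2–4). For the histogram, to which Devroye's theorems also apply, it happens through the motion of the grid. No construction is needed there, and we obtain exact laws (Sections 5 and 6).

## 2. Main Results

In Sections 2–4 we take $d=1$ and $h_n=n^{-1/5}$. A subset of a complete metric space is *residual* if it contains a countable intersection of dense open sets. Such a set is dense, and in particular nonempty.

Let $\mathcal K$ be the set of even continuous probability densities that vanish off $[-1,1]$, with the supremum metric. Let $\mathcal F$ be the set of all densities on $R$, with the $L_1$ metric.

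**Theorem 1.** *Let $h_n=n^{-1/5}$. For all $(K,f)$ in a residual subset of $\mathcal K\times\mathcal F$,*

$$\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,(J_n-EJ_n)=\sqrt2\quad\text{almost surely.}$$

This is the value one would get from averages of $n$ random signs if all the signs were drawn afresh for each $n$.

Theorem 1 lets the kernel be chosen along with the density. But the rate cannot be improved for the familiar compactly supported kernels either. Let $\mathcal F^1$ be the set of continuously differentiable densities on $R$ that vanish off $[1,2]$, with the $C^1$ metric.

**Theorem 2.** *Let $h_n=n^{-1/5}$, and let $K$ be an even kernel with compact support and bounded variation. Assume that*

$$\hat K(t):=\int K(z)\cos(tz)\,dz=t^{-q}(\phi(t)+o(1))\quad\text{as }t\to\infty,\tag{2}$$

*where $q>0$ and $\phi$ is continuous, periodic and not constant. Then there is a constant $c(K)>0$ such that, for all $f$ in a residual subset of $\mathcal F^1$,*

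$$\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,(J_n-EJ_n)\ge c(K)\quad\text{almost surely.}$$

Integration by parts gives (2) for every kernel that is an even polynomial on $[-1,1]$ and zero elsewhere. This covers the uniform, Epanechnikov and biweight kernels, and the usual polynomial kernels of higher order. The triangular kernel has $\hat K(t)=2t^{-2}(1-\cos t)$ and is covered too. We do not determine the best $c(K)$, and we make no claim about kernel estimates of twice differentiable densities.

## 3. Some Lemmas

We use three standard facts.

* (McDiarmid, 1989.) If a function $Y$ of independent variables changes by at most $c_i$ when the $i$th variable is changed, then $P(Y-EY\ge u)\le\exp(-2u^2/\sum c_i^2)$.
* (Freedman, 1975.) If $Y$ is a sum of martingale differences bounded by $a$, whose conditional variances add up to at most $v$, then $P(|Y|\ge u)\le2\exp(-u^2/(2v+2au))$.
* (Kolmogorov's exponential bounds; Stout, 1974, Sect. 5.2.) Let $Y$ be a sum of independent centered variables bounded by $O(N^{-1/2})$, with variance $v$ bounded away from $0$ and $\infty$. Then $P(Y>c\sqrt{\log N})=N^{-c^2/(2v)+o(1)}$ for fixed $c>0$.

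The first lemma strengthens a second moment estimate by concentration. The device is due to Frieze (1990).

**Lemma 1.** *Let $\xi_1,\dots,\xi_M$ be functions of $X_1,\dots,X_{2N}$, each of which changes by at most $4/\sqrt N$ when one argument is changed. Let $\nu,\varepsilon>0$, $N^\varepsilon\ge2$ and $M\ge N^{\nu+\varepsilon}$. Assume that for all $j$ and all $k\ne j$,*

$$P(\xi_j>t)\ge N^{-\nu-\varepsilon},\qquad P(\xi_j+\xi_k>2t)\le N^{-2\nu+\varepsilon}.$$

*Then $P(\max_j\xi_j\le t-12\sqrt{\varepsilon\log N})\le N^{-\varepsilon}$.*

*Proof of Lemma 1.* Let $W$ count the $j$ with $\xi_j>t$, and put $\xi^*=\max_j\xi_j$. Then $EW\ge MN^{-\nu-\varepsilon}\ge1$ and $EW^2\le EW+M^2N^{-2\nu+\varepsilon}$. Therefore

$$P(\xi^*>t)\ge\frac{(EW)^2}{EW^2}\ge\frac1{1+N^{3\varepsilon}}\ge N^{-4\varepsilon}.$$

By McDiarmid's inequality, each tail of $\xi^*-E\xi^*$ at level $u$ is at most $e^{-u^2/16}$. The upper tail forces $E\xi^*\ge t-8\sqrt{\varepsilon\log N}$. The lower tail, with $u=4\sqrt{\varepsilon\log N}$, gives the result. $\square$

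The next lemma reduces our task to prescribing the sign of the bias.

**Lemma 2.** *Given $\kappa\ge1$, $\beta,\sigma\in(0,1]$ and $0<c<\sigma\sqrt{2\beta}$, there is an $\varepsilon>0$ with the following property. Suppose that for each large $N$ we are given an even kernel $K$ with $\int|K|\le\kappa$, a density $f$, a set $I$ of at least $N^{\beta-o(1)}$ integers in $[N,2N]$, and functions $v_n:R\to[-1,1]$, $n\in I$. Put*

$$b_n=K_{h_n}*f-f,\qquad s_n=\operatorname{sgn}b_n,\qquad B_n=\{|b_n|<N^{-3/8}\}.$$

*Assume that $K$ and $|K_{h_n}|*f$ are bounded uniformly in $N$ and $n\in I$, and that for all $n,m\in I$,*

$$\int\big(|K_{h_n}|*1_{B_n}+|K_{h_n}*s_n-v_n|\big)f\le\varepsilon,\tag{3}$$

$$\big|\operatorname{Cov}(v_n(X_1),v_m(X_1))-\sigma^21_{[n=m]}\big|\le\varepsilon.\tag{4}$$

*Then $P(\max_{n\in I}\Delta_n>c)\to1$ as $N\to\infty$.*

*Proof of Lemma 2.* Write $J_n=\int s_n(f_n-f)+U_n+U_n'$, where $U_n$ and $U_n'$ are the integrals of the nonnegative function $|f_n-f|-s_n(f_n-f)$ over $B_n$ and $B_n^c$.

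On $B_n^c$ this function is at most $2|f_n-Ef_n|=O(N^{1/5})$, and it vanishes unless $|f_n-Ef_n|\ge N^{-3/8}$. The summands and the variance of $f_n(x)$ are $O(N^{-4/5})$. By Bernstein's inequality, the last event therefore has probability at most $2\exp(-c_1N^{1/20})$ for some $c_1>0$. Since $B_n^c$ has measure at most $(\kappa+1)N^{3/8}$, we get $EU_n'=O(N^{-10})$.

Next consider

$$G=n\int s_n(f_n-f)+nU_n-\sum_{i=1}^nv_n(X_i).$$

Replacing $X_i$ by $X_i'$ changes $G$ by at most $\omega(X_i)+\omega(X_i')$, where

$$\omega=2|K_{h_n}|*1_{B_n}+|K_{h_n}*s_n-v_n|\le4\kappa,\qquad E\omega(X_1)\le2\varepsilon.$$

The Doob martingale differences of $G$ are thus bounded by $\omega(X_i)+E\omega(X_i)\le8\kappa$, and their conditional variances are at most $32\kappa\varepsilon$. By Freedman's inequality, $P(|G-EG|>12\sqrt{\kappa\varepsilon n\log N})\le N^{-2}$ for large $N$.

Put $\xi_n=n^{-1/2}\sum_{i\le n}(v_n(X_i)-Ev_n(X_i))$. We have shown that, with probability tending to one,

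$$\max_{n\in I}|\sqrt n(J_n-EJ_n)-\xi_n|\le12\sqrt{\kappa\varepsilon\log N}+1.\tag{5}$$

Fix $c'\in(c,\sigma\sqrt{2\beta})$, and let $\nu=c'^2/(2\sigma^2)$ and $t=c'\sqrt{\log N}$. Choose $\varepsilon_1\in(0,\beta-\nu)$ with $24\sqrt{\varepsilon_1}<c'-c$. By (4), $\operatorname{Var}\xi_n$ is within $\varepsilon$ of $\sigma^2$, and $\operatorname{Var}(\xi_n+\xi_m)$ is within $4\varepsilon$ of $2\sigma^2$ for $m\ne n$. If $\varepsilon$ is small enough, Kolmogorov's bounds show that Lemma 1 applies with $\varepsilon_1$. If also $24\sqrt{\kappa\varepsilon}<c'-c$, the claim follows from (5). $\square$

**Lemma 3.** *Consider a complete metric space of pairs $(K,f)$ in which convergence implies $L_1$ convergence of both components. Let $\mathcal O(c,k)$ be the set of pairs for which $P(\sup_{n\ge k}\Delta_n>c)>1-1/k$. If $\mathcal O(c,k)$ is dense for all $c\in(0,c_0)$ and $k\ge2$, then $\limsup\Delta_n\ge c_0$ almost surely for a residual set of pairs.*

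*Proof of Lemma 3.* For a pair in $\mathcal O(c,k)$ there are $c'>c$ and $m$ with $P(\max_{k\le n\le m}\Delta_n>c')>1-1/k$. Passing to another pair $(K',f')$ changes $J_n$, as a function of the data, by at most $\int|K-K'|+\int|f-f'|$. It changes the law of $(X_1,\dots,X_m)$ by at most $m\int|f-f'|$ in total variation. As $J_n\le1+\int|K|$, it follows that $\mathcal O(c,k)$ is open. Now intersect over all $k$ and all rational $c\in(0,c_0)$. $\square$

Finally we record an averaging principle. Let $g\in L_1(R)$, let $G$ be continuous on the torus $R^r/Z^r$, and let the coordinates of $\omega\in R^r$ be linearly independent over the rationals. Then

$$\int g(y)G(\Lambda y\omega)\,dy\to\int g\cdot\int G\quad\text{as }\Lambda\to\infty,\tag{6}$$

uniformly for $g$ and $G$ in compact subsets of $L_1$ and $C(R^r/Z^r)$. For trigonometric polynomials this is the Riemann–Lebesgue lemma, and the rest follows by approximation. In particular, $\Lambda y+\varphi$ is asymptotically uniform modulo one under any finite measure $g(y)dy$, uniformly over arcs and over $\varphi$.

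## 4. Proofs of Theorems 1 and 2

In both proofs, $\alpha\in(0,1/4)$ is a small constant. We fix a smooth even function $w\ge0$ of period one and mean one, which vanishes at distance more than $\alpha$ from the integers. Given a density $f_0$, we choose $\delta_0>0$ with $\int_{f_0<\delta_0}f_0\le\alpha$.

*Proof of Theorem 1.* Fix $c\in(0,\sqrt2)$, $k\ge2$, $K_0\in\mathcal K$, and a continuous density $f_0$ with compact support. By (1) and Lemma 3, it suffices to find members of $\mathcal O(c,k)$ arbitrarily close to $(K_0,f_0)$. Take $\varepsilon$ from Lemma 2 with $\kappa=\beta=\sigma=1$.

Let $I$ be the set of primes in $[N,2N]$, so that $|I|=N^{1-o(1)}$. The numbers $1$ and $1/h_n=n^{1/5}$, $n\in I$, are linearly independent over the rationals (Besicovitch, 1940).

Cut the line into $\lceil\log^2N\rceil$ intervals of equal $f_0$-mass. By Hoeffding's inequality, a random choice of signs yields functions $v_n:R\to\{-1,1\}$, $n\in I$, constant on these intervals, such that

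$$\Big|\int v_nf_0\Big|\le\frac3{\sqrt{\log N}},\qquad\Big|\int v_nv_mf_0\Big|\le\frac3{\sqrt{\log N}}\quad(m\ne n).\tag{7}$$

We store all the $v_n$ in one density by means of a Riesz product, in such a way that the kernel at scale $h_n$ detects only $v_n$. Let $0<\eta\le1/\|w\|_\infty$ and $T=\eta(w-1)$, so that $|T|\le1$. Define $K$ and $f$ by normalizing the nonnegative functions

$$K_0(z)\big(1+T(\Lambda z)\big),\qquad f_0(y)\Big[1+\eta\,w(\Lambda y)\Big(\prod_{m\in I}\big(1-v_m(y)T(\Lambda y/h_m)\big)-1\Big)\Big].$$

Then $K\in\mathcal K$. Keep $N$ fixed, let $\Lambda\to\infty$, and apply (6) on each of the intervals. Both normalizing constants tend to one, and

$$\|K-K_0\|_\infty\le\eta\|w\|_\infty\|K_0\|_\infty+o(1),\qquad\int|f-f_0|\le2\eta+o(1).\tag{8}$$

Now apply (6) to $\int K_{h_n}(x-y)f(y)\,dy$. Averaging over the phases $\Lambda y$ and $\Lambda y/h_m$, $m\ne n$, replaces $w$ and the corresponding factors of the product by one. With $\varphi=\Lambda x/h_n$, the average over the remaining phase is

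$$\int_0^1\big(1+T(\varphi-u)\big)\big(1-\eta v_n(y)T(u)\big)\,du=1+\eta^3v_n(y)\big(1-w_2(\varphi)\big).$$

Here $w_2(\varphi)=\int_0^1w(\varphi-u)w(u)\,du$ vanishes at distance more than $2\alpha$ from the integers. Thus, uniformly in $x$,

$$K_{h_n}*f(x)=(K_0)_{h_n}*f_0(x)+\eta^3\big(1-w_2(\Lambda x/h_n)\big)\,(K_0)_{h_n}*(f_0v_n)(x)+o(1).\tag{9}$$

Given $y$ and $n$, put $x=y-h_nz$, and call $z$ exceptional if $w(\Lambda x)\ne0$ or $w_2(\Lambda x/h_n)\ne0$. Since $K\le(2+o(1))K_0$, the exceptional $z$ have $K$-mass at most $12\alpha+o(1)$, uniformly in $y$.

Choose $\Lambda=\Lambda(N)$ so large that all the errors above are below $1/N$. From here on $N\to\infty$, with $\alpha$ and $\eta$ fixed. The boundedness assumptions of Lemma 2 follow from (8) and (9). By (7) and (8), the left side of (4) is $O(\eta)+o(1)$.

Call $y$ good if $f_0(y)\ge\delta_0$ and $y$ is farther than $2h_N$ from all the cut points. The other points have $f$-mass at most $\alpha+2\eta+o(1)$. If $y$ is good and $z\in[-1,1]$ is not exceptional, then $f(x)=f_0(x)+o(1)$. By (9) and the uniform continuity of $f_0$,

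$$b_n(y-h_nz)=\eta^3f_0(y)v_n(y)+o(1),$$

uniformly in $y$, $z$ and $n$. For large $N$ we then have $y-h_nz\notin B_n$ and $s_n(y-h_nz)=v_n(y)$.

So the expression in parentheses in (3) is at most $36\alpha+o(1)$ at good points, and it is at most $3$ everywhere. If we take first $\alpha$ and then $\eta$ small, (3) and (4) hold for large $N$. By Lemma 2, $(K,f)\in\mathcal O(c,k)$ for large $N$. Since $\eta$ may be arbitrarily small, (8) completes the proof. $\square$

*Proof of Theorem 2.* Fix $a\in(0,\max|\phi|)$ and define

$$\Psi(t)=\frac1{2\pi}\int_0^{2\pi}\operatorname{sgn}(a+\phi(t)\cos u)\,du=\frac2\pi\arcsin\frac a{\max(a,|\phi(t)|)}.$$

This function is continuous, periodic and not constant. Let $\sigma^2>0$ be its variance over a period. Put $\beta=1/(60(q+2))$, $\kappa=\int|K|$ and $c(K)=\sigma\sqrt{2\beta}$.

The $C^2$ members of $\mathcal F^1$ are dense in it, as one sees by shrinking the support slightly and mollifying. Fix such an $f_0$, fix $c\in(0,c(K))$, and take $\varepsilon$ from Lemma 2. By Lemma 3, it suffices to verify the conditions of Lemma 2 for densities that tend to $f_0$ in $\mathcal F^1$.

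Set

$$h=h_N,\quad\Lambda=N^{3\beta},\quad\delta=N^{-1/4}=h\Lambda^{-q-2},\quad A=N^{-3/10},\quad\Phi(x)=\frac{\Lambda x^2}{2h}.$$

Let $f$ be the normalization of

$$f_0(x)\Big[1+A\,x^q\,w(x/\delta)\cos\Phi(x)+Aa\Lambda^{-q}\big(w(x/\delta)-1\big)\Big].$$

Since $A\Lambda/h\le A/\delta\to0$, we have $f\to f_0$ in $\mathcal F^1$. Put

$$I=\{N+j\lceil N\Lambda^{-2/3}\rceil:0\le j\le\Lambda^{1/3}\},\qquad r_n=h_n/h,\qquad v_n(y)=\Psi(\Lambda r_ny).$$

Then $|I|\ge N^\beta$. Uniformly over distinct $n,m\in I$, we have $r_n\to1$ and $\Lambda|r_n-r_m|\to\infty$. Hence $\Lambda|ir_n+jr_m|\to\infty$ for all fixed integers $(i,j)\ne(0,0)$. By the Riemann–Lebesgue lemma, $\Lambda r_nX_1$ and $\Lambda r_mX_1$ are asymptotically independent and uniform modulo the period of $\phi$. This proves (4).

To compute $K_{h_n}*f$, note that $w(\cdot/\delta)-1$ has a primitive of size $O(\delta)$, while the function multiplying it in the convolution integral has total variation $O(A\Lambda/h)$. So $w$ may be replaced by one, with error $O(A\delta\Lambda/h)=o(A\Lambda^{-q})$.

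Moreover $K_{h_n}*f_0=f_0+O(N^{-2/5})$, whereas $A\Lambda^{-q}\ge N^{-7/20}$. Finally, for $z$ in the support of $K$,

$$\Phi(x-h_nz)=\Phi(x)-\Lambda r_nxz+O(\Lambda h),\qquad\Lambda h=o(\Lambda^{-q}).$$

Up to the normalizing constant, we obtain

$$K_{h_n}*f(x)=f_0(x)+Af_0(x)x^q\hat K(\Lambda r_nx)\cos\Phi(x)+o(A\Lambda^{-q}).$$

Now let $f_0(y)\ge\delta_0$, let $z$ be in the support of $K$, and suppose that $w((y-h_nz)/\delta)=0$. By (2), uniformly in $y$, $z$ and $n$,

$$b_n(y-h_nz)=A\Lambda^{-q}f_0(y)\big[a+\phi(\Lambda r_ny)\cos(\Phi(y)-\Lambda r_nyz)+o(1)\big].$$

Because $h/\delta\to\infty$, the excluded $z$ have $|K|$-mass at most $2\alpha\kappa+o(1)$. The argument of the cosine is asymptotically uniform modulo $2\pi$ under the positive and negative parts of $K(z)dz$. Also, $\{u:|a+p\cos u|\le\eta\}$ consists of at most two arcs, whose length tends to zero with $\eta$, uniformly in $|p|\le\max|\phi|$.

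As $A\Lambda^{-q}N^{3/8}\to\infty$, it follows that the expression in parentheses in (3) is at most $6\alpha\kappa+o(1)$ where $f_0\ge\delta_0$. Elsewhere it is at most $3\kappa$. Thus (3) holds when $\alpha$ is small. $\square$

## 5. The Histogram Estimate

Now $d\ge1$ is arbitrary. Let $\mathcal P_h$ be the partition of $R^d$ into the cubes $h(k+[0,1)^d)$, $k\in Z^d$. Let $\mu$ be the law of $X_1$ and $\mu_n$ the empirical measure. The histogram is $f_{nh}=\mu_n(A)/h^d$ on $A\in\mathcal P_h$. With $f_n=f_{nh_n}$, write

$$J_n=\int|f_n-f|,\qquad V_n=\int|f_n-Ef_n|=\sum_{A\in\mathcal P_{h_n}}|\mu_n(A)-\mu(A)|.$$

Two quantities enter the answer. The first counts the essentially different grids that are used:

$$\gamma=\limsup_{n\to\infty}\frac{\log\#\{\lfloor1/h_m\rfloor:m\le n\}}{\log n}.$$

To define the second, let $b\in R^d$ and $\psi_b(z)=\int_{[-1/2,1/2]^d}|z-b\cdot u|\,du$. Let $R_b(\rho)$ be the covariance of $\psi_b(Z)$ and $\psi_b(Z')$, where $(Z,Z')$ is a standard normal pair with correlation $\rho$. Put

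$$\rho(t)=\prod_{j=1}^d(1-|t_j|)_+,\qquad\tau^2(b)=R_b(1)-\int_{R^d}R_b(\rho(t))\,dt.$$

Since $\psi_b$ is even, its Hermite expansion gives $0\le R_b(\rho)\le\rho^2R_b(1)$. Hence

$$\tau^2(b)\ge\big(1-(2/3)^d\big)R_b(1)>0.$$

**Theorem 3.** *Let $f$ be any density on $R^d$, and assume that $h_n^d\log n\to0$ and $nh_n^d\to\infty$. Then, with $\tau^2=\tau^2(0)$ and for either choice of sign,*

$$\limsup_{n\to\infty}\ \pm\sqrt{\frac n{\log n}}\,(V_n-EV_n)=\tau\sqrt{2\gamma}\quad\text{almost surely.}$$

**Theorem 4.** *Let $f$ be a density on $R^d$ that is differentiable almost everywhere. Assume that $nh_n^d\to\infty$ and $nh_n^{d+2}\to\ell\in[0,\infty)$. Then, for either choice of sign,*

$$\limsup_{n\to\infty}\ \pm\sqrt{\frac n{\log n}}\,(J_n-EJ_n)=\tau\sqrt{2\gamma}\quad\text{almost surely,}$$

*where now $\tau^2=\int_{f>0}\tau^2\big(\sqrt{\ell/f}\,\nabla f\big)f>0$.*

For $d=1$, the classical formula $R_0(\rho)=\frac2\pi(\rho\arcsin\rho+\sqrt{1-\rho^2}-1)$ gives

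$$\tau^2(0)=\Big(1-\frac2\pi\Big)-\Big(\frac32-\frac4\pi\Big)=\frac2\pi-\frac12.$$

The first term is the asymptotic variance of $\sqrt nV_n$. The second is the variance found by Giné, Mason and Zaitsev (2003) for the uniform kernel. So the logarithm is carried by the excess variance of a fixed grid over a moving window.

If $h_n=cn^{-a}$ with $0<a<1/d$, then $\gamma=a$. Thus the law of the iterated logarithm fails for the $L_1$ error of the ordinary histogram with bin width $cn^{-1/3}$, even for normal or uniform data. Whenever $EJ_n$ is of exact order $n^{-1/3}$ in this setting, the almost sure rate in $J_n/EJ_n\to1$ is exactly $n^{-1/6}\sqrt{\log n}$.

The constant is sensitive to rounding. If $1/h_n=n^a/c$ is rounded down to a perfect square, the new bin widths are asymptotically equivalent to the old ones, but $\gamma$ drops to $a/2$.

## 6. Proofs of Theorems 3 and 4

The two theorems are proved together. We use Poissonization, as in the central limit theorems cited in Section 1.

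Let $N\to\infty$ through powers of two. A sequence of pairs $p=(n,h)$, indexed by $N$, is *admissible* if $N\le n<2N$ and $h/h_n\to1$. In both theorems this implies $h^d\log N\to0$. Two admissible sequences are *neighbors* if $n'/n\to1$ and $h'/h\to1$. The lemmas below hold for all such sequences. They therefore hold uniformly over the choices made later, since one can take the worst choice for each $N$.

For Theorem 3, put $g=Ef_{nh}$ and $b(x)=0$. For Theorem 4, put $g=f$ and $b(x)=\sqrt{\ell/f(x)}\,\nabla f(x)$. For $A\in\mathcal P_h$, the function

$$F_A(s)=\int_A|sh^{-d}-ng|$$

is convex and 1-Lipschitz. Let $\Pi$ be a Poisson process of rate one, independent of the data, and let $M_A(t)=\#\{i\le\Pi(t):X_i\in A\}$. Define $\xi_p$ and $\tilde\xi_p$ by centering at their means the variables

$$n^{-1/2}\sum_AF_A(n\mu_n(A))\qquad\text{and}\qquad n^{-1/2}\sum_AF_A(M_A(n)).$$

We must find $\limsup\pm\xi_{(n,h_n)}/\sqrt{\log n}$.

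Let $x$ be a Lebesgue point of $f$ with $f(x)>0$, and for Theorem 4 also a point of differentiability. For cells $A$ within distance $O(h)$ of $x$, we have $m_A:=n\mu(A)\sim nh^df(x)\to\infty$, and

$$m_A^{-1/2}F_A(m_A+z\sqrt{m_A})\to\psi_{b(x)}(z)\quad\text{uniformly in }z.\tag{10}$$

For Theorem 3 both sides equal $|z|$. For Theorem 4, write $y\in A$ as the center of $A$ plus $hu$, and note that $nh^df(y)-m_A=nh^{d+1}(\nabla f(x)\cdot u+o(1))$.

**Lemma 4.** *Let $p=(n,h)$ and $p'=(n',h')$ be neighbors. Put $\theta=1/h'-1/h$ and $\sigma^2=\int R_{b(x)}(1)f(x)\,dx$. Then $\operatorname{Cov}(\tilde\xi_p,\tilde\xi_{p'})$ tends to $\sigma^2$ if $\theta\to0$, and to $\sigma^2-\tau^2$ if $|\theta|\to\infty$.*

*Proof of Lemma 4.* For $A\in\mathcal P_h$ and $A'\in\mathcal P_{h'}$, let $c(A,A')$ be the covariance of $F_A(M_A(n))$ and $F_{A'}(M_{A'}(n'))$. The two counts share a Poisson summand of mean $\min(n,n')\mu(A\cap A')$ and are otherwise independent. Conditioning on that summand and using the Lipschitz property gives $|c(A,A')|\le\min(n,n')\mu(A\cap A')$. Thus

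$$\operatorname{Cov}(\tilde\xi_p,\tilde\xi_{p'})=\int c_N f,\qquad c_N(x)=\frac{\sum_{A'}c(A,A')}{\sqrt{nn'}\,\mu(A)}\quad(x\in A),\qquad|c_N|\le1.$$

Fix $x$ as in (10), with $x\in A$. At most $3^d$ cells $A'$ meet $A$. For each of them the correlation of the two counts is $\operatorname{vol}(A\cap A')/h^d+o(1)$. Along any subsequence on which it converges, the standardized counts converge to a normal pair, together with their second moments. By (10),

$$c_N(x)=\sum_{A'}R_{b(x)}\big(\operatorname{vol}(A\cap A')/h^d\big)+o(1).$$

The corner $hk$ of $A$, measured in units of $h'$, is $k+\theta hk=k+\theta x+o(1)$, because $\theta h\to0$. Therefore

$$c_N(x)=\Gamma_{b(x)}(\theta x)+o(1),\qquad\Gamma_b(t):=\sum_{k\in Z^d}R_b(\rho(t-k)).$$

The function $\Gamma_b(t)$ is jointly continuous, lies in $[0,1]$, and is periodic in $t$. Its value at $t=0$ is $R_b(1)$, and its mean over a period is $R_b(1)-\tau^2(b)$.

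By dominated convergence, the covariance equals $\int\Gamma_{b(x)}(\theta x)f(x)\,dx+o(1)$. This settles the case $\theta\to0$. If $|\theta|\to\infty$, approximate $b(\cdot)$ by simple functions and apply the Riemann–Lebesgue lemma. $\square$

**Lemma 5.** *Let $p_1,\dots,p_r$ be mutual neighbors and let $a_1,\dots,a_r$ be constants. If $\operatorname{Var}\sum a_j\tilde\xi_{p_j}\to v$, then for every $c>0$,*

$$\frac{\log P\big(\sum a_j\xi_{p_j}>c\sqrt{\log N}\big)}{\log N}\to-\frac{c^2}{2v},$$

*where the limit is $-\infty$ if $v=0$.*

*Proof of Lemma 5.* Call a sequence $Y$ *negligible* if, for each $\varepsilon>0$, $P(|Y|>\varepsilon\sqrt{\log N})$ decreases faster than every power of $N$. Adding a negligible term does not affect the assertion. We prove it first for $\tilde\xi=\sum a_j\tilde\xi_{p_j}$, and then show that $\xi_p-\tilde\xi_p$ is negligible.

If $F$ is 1-Lipschitz and $M,M'$ are independent Poisson variables of mean $m$, symmetrization gives

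$$Ee^{s(F(M)-EF(M))}\le E\cosh(s(M-M'))=e^{2m(\cosh s-1)}.$$

Now $\tilde\xi$ is a sum of centered terms, one for each cell of each of the $r$ partitions. Let $Y$ be a partial sum all of whose cells lie in a set $B$. Independence within each partition and Hölder's inequality between partitions give

$$\log Ee^{\lambda Y}\le C\lambda^2\mu(B)\quad(|\lambda|\le\sqrt N),\qquad EY^2\le2C\mu(B).\tag{11}$$

Let $h$ be the width of $p_1$. Let $L\to\infty$ so slowly that $L\le\log N$ and $L^{d+2}h^d\log N\to0$, and put $\Lambda=L\sqrt{\log N}$. Call a cube $B\in\mathcal P_{Lh}$ light if $\mu(B)\le\Lambda^{-2}$.

The other cubes have total volume at most $\Lambda^2(Lh)^d\to0$, and so have total mass $o(1)$. The points within $2h$ of a face of some cube of $\mathcal P_{Lh}$ also have mass $o(1)$. This is clear for bounded $f$ with compact support, and follows in general by $L_1$ approximation.

For light $B$, let $Y_B$ be the sum of the terms whose cells lie in $B$. The $Y_B$ are independent. By (11), $\tilde\xi-\sum Y_B$ is negligible and has variance $o(1)$. For $\lambda=s\sqrt{\log N}$ with $s$ fixed, the exponential series and (11) give

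$$\big|Ee^{\lambda Y_B}-1-\tfrac12\lambda^2EY_B^2\big|\le2\Big(\frac{|\lambda|}\Lambda\Big)^3\big(E\cosh(\Lambda Y_B)-1\big)=O\Big(\frac{\lambda^2\mu(B)}L\Big).$$

Also $\lambda^2EY_B^2=O(L^{-2})$, uniformly in $B$. Taking logarithms and summing, we find

$$\frac{\log E\exp\big(s\sqrt{\log N}\sum Y_B\big)}{\log N}\to\frac{vs^2}2\quad\text{for all real }s.$$

By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), or by Chernoff's bound if $v=0$, the assertion holds for $\sum Y_B$. Hence it holds for $\tilde\xi$.

We now remove the Poissonization. Fix $p=(n,h)$ and put $S(k)=\sum_AF_A(k\mu_k(A))$. The increment $S(k+1)-S(k)$ is bounded by one, and its conditional mean given $X_1,\dots,X_k$ is

$$D(k)=\sum_A\mu(A)\,\delta_A(k\mu_k(A)),\qquad\delta_A(j)=F_A(j+1)-F_A(j)\in[-1,1].$$

By convexity, $D(k)$ is nondecreasing in $k$.

Let $u=C_1\sqrt{N\log N}$, with $C_1$ an arbitrary positive constant, and let $t=n\pm2u$. For the cell $A$ containing a point $x$ as in (10), we have $u\mu(A)/\sqrt{m_A}\to0$. So $(M_A(t)-m_A)/\sqrt{m_A}$ is asymptotically standard normal.

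The $\delta_A$ are difference quotients, with vanishing step, of the convex functions in (10). Such quotients converge to the derivative of the limit, along any sequence of arguments that tends to a point of differentiability. Hence

$$E\delta_A(M_A(t))\to E\psi_{b(x)}'(Z)=0,$$

since $\psi_{b(x)}'$ is odd. Integrating over $x$ gives $ED(\Pi(t))\to0$.

The terms of $D(\Pi(t))=\sum\mu(A)\delta_A(M_A(t))$ are independent. The cells of mass above $\Lambda^{-2}$ have total mass $o(1)$, and the others satisfy $\sum\mu(A)^2\le\Lambda^{-2}$. By Hoeffding's inequality, $P(|D(\Pi(t))|>\varepsilon)$ decreases faster than every power of $N$.

Outside an event of probability $O(N^{-C_1^2/5})$, we therefore have $|D(\Pi(n\pm2u))|\le\varepsilon$ and

$$\Pi(n-2u)\le n-u\le\Pi(n)\le n+u\le\Pi(n+2u).$$

Monotonicity then gives $|D(k)|\le\varepsilon$ for all $|k-n|\le u$. By Azuma's inequality, the martingale part of $S$ oscillates by at most $N^{1/3}$ on this range, except with probability smaller than every power of $N$. Thus

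$$P\big(|S(\Pi(n))-S(n)|>\varepsilon u+N^{1/3}\big)=O(N^{-C_1^2/5}).$$

As $\varepsilon$ and $C_1$ are arbitrary, $(S(\Pi(n))-S(n))/\sqrt n$ is negligible. Its mean is at most $E|\Pi(n)-n|/\sqrt n\le1$ in absolute value. So $\tilde\xi_p-\xi_p$ is negligible. $\square$

*Proof of Theorems 3 and 4.* By Lemma 4, neighboring grids share a component of variance $\sigma^2-\tau^2$. We first show that it can be discarded.

Split the integers $n\in[N,2N)$ into *groups* according to the values of $\lfloor\log n\log N\rfloor$ and $\lfloor\log h_n\log N\rfloor$. There are $O(\log^3N)$ groups, and the pairs $(n,h_n)$ in one group are neighbors.

Fix an integer $r$. In each group $G$ pick a member $m$, and define auxiliary widths by

$$\frac1{h^{(j)}}=\frac1{h_m}+j\Big(\frac2{h_m\log N}+\frac1{\sqrt{h_m}}\Big),\qquad1\le j\le r.$$

The pairs $(m,h^{(j)})$ are neighbors of the pairs in $G$. Their reciprocal widths differ from each other, and from every $1/h_n$ with $n\in G$, by at least $h_m^{-1/2}\to\infty$. Put

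$$\bar\xi_G=\frac1r\sum_{j=1}^r\xi_{(m,h^{(j)})},\qquad\zeta_n=\xi_{(n,h_n)}-\bar\xi_G\quad(n\in G).$$

McDiarmid's inequality gives $P(|\bar\xi_G|>u)\le2e^{-u^2/2}$. Since $N$ runs through powers of two, $\max_G|\bar\xi_G|=o(\sqrt{\log N})$ almost surely. We may thus study $\zeta_n$ in place of $\xi_{(n,h_n)}$.

Let $t=c\sqrt{\log N}$ and $\nu=c^2/(2\tau^2)$, where $c>0$. By Lemmas 4 and 5,

$$P(\zeta_n>t)=N^{-\nu/(1+1/r)+o(1)}.\tag{12}$$

For $n,n'$ in one group with $|1/h_n-1/h_{n'}|\ge\log N$, the same lemmas give

$$P(\zeta_n+\zeta_{n'}>2t)=N^{-2\nu/(1+2/r)+o(1)}.\tag{13}$$

For the upper bound, split each group into classes according to $\lfloor(\log N)/h_n\rfloor$. There are at most $N^{\gamma+o(1)}$ classes in all. Within a class the reciprocal widths differ by $o(1)$, so Lemma 5 applies to $\zeta_n-\zeta_{n'}$ with $v=0$. Almost surely, then, every $\zeta_n$ is within $o(\sqrt{\log N})$ of a fixed representative of its class.

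If $\nu>\gamma(1+1/r)$, then by (12) and the Borel–Cantelli lemma no representative exceeds $t$ for large $N$. Letting $r\to\infty$ shows that the upper limit is at most $\tau\sqrt{2\gamma}$. The same argument applies to $-\zeta_n$, which also settles the case $\gamma=0$.

For the lower bound, let $\gamma>0$. Along a subsequence of the $N$, the integers $\lfloor1/h_n\rfloor$, $N\le n<2N$, take $N^{\gamma-o(1)}$ values. Otherwise, summing over dyadic blocks would contradict the definition of $\gamma$. For these $N$, some group contains a set $I$ of $N^{\gamma-o(1)}$ indices whose reciprocal widths are at least $\log N$ apart.

Take $0<c<\tau\sqrt{2\gamma}$, so that $\nu<\gamma$, and take $0<\varepsilon<\gamma-\nu$. Each $\zeta_n$ changes by at most $4/\sqrt N$ when one observation is changed. For $r$ large, (12) and (13) show that Lemma 1 applies to $\zeta_n$, $n\in I$. Hence, almost surely,

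$$\max_{n\in I}\zeta_n>(c-12\sqrt\varepsilon)\sqrt{\log N}$$

for all large $N$ in the subsequence. The upper limit is therefore at least $c-12\sqrt\varepsilon$. Let $\varepsilon\downarrow0$ and $c\uparrow\tau\sqrt{2\gamma}$. The argument for $-\zeta_n$ is identical. $\square$
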